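\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\SL}{\mathrm{SL}}
\newcommand{\Ev}{\textsc{Evade}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}

\title{When Does a Partial Audit See Everything?\\
The Complexity of Anonymous Probes\\ for Games with Graded Participation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probe of a game with $m$ participation levels identifies some players and sees
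the others, its \emph{pool}, only through a census of their levels. Fried
determined what all probes of a given order see together. We ask what a
\emph{given list} of probes sees, and how hard it is to decide whether some
nonzero game escapes the list. Fix $m\ge2$ and a bound $r\ge2$ on the pool size.
The problem is solvable in polynomial time if $r=2$ or $(m,r)=(2,3)$, and is
NP-hard in every other case. It is PSPACE-complete in all the hard cases except
possibly $(2,4)$, $(3,3)$ and $(4,3)$. In particular, with five or more levels,
pools of three players already give PSPACE-completeness. The algorithm for $(2,3)$
rests on a structure theorem: if any game escapes, then so does a product of
one-player games, swaps, and copies of one exceptional six-player game, possibly
with a player frozen. The exception is Fried's three-player chirality, played by
three teams of two. The same theorems classify the exact zero-energy problem for
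sums of projectors onto symmetric subspaces, including Majumdar--Ghosh models on
arbitrary hypergraphs.
\end{abstract}

\section{Introduction}

\subsection{The question}

A multichoice game assigns a worth to every profile of participation levels of $n$
players. Fried \cite{Fried} studies auditors who observe such a game through
anonymous probes. A probe of order $d$ records the levels of a chosen group of $d$
players and only the census of the other $n-d$. His ladder theorem identifies what
is seen when \emph{every} group of $d$ players is probed, and shows that with $m$
levels nothing is missed exactly when $d\ge n-\lceil n/m\rceil$. The binary
case is treated in \cite{FriedBinary}, and its first rung goes back to
\cite{ADG}.

An auditor may have access to only some of the groups. Suppose that several
departments each release a report in which their own members are anonymized and
everyone else is named. Call the anonymized set the \emph{pool} of the report, and
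the list of pools an \emph{audit plan}. Each report loses information. Do the
reports together determine the game? We study the following problem, for fixed $m$
and $r$.

\begin{quote}
$\Ev(m,r)$. Given a plan whose pools have at most $r$ players, is there a nonzero
game with $m$ levels on which every reading of the plan is zero?
\end{quote}

When all groups of one size are probed, the answer is a single inequality, because
the hidden games form a representation of the symmetric group. A general plan has
no such symmetry. We show that, apart from a few small cases, deciding its answer
is as hard as any problem solvable in polynomial space.

\paragraph{Significance.}
First, the theorem locates the boundary of tractability for every $m$ and $r$,
assuming $\mathrm{P}\ne\mathrm{NP}$. Hardness begins at pools of four for binary
games and at pools of three for graded games. These are also the least numbers of
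players who can hide from all anonymous values \cite{ADG,Fried}. Second, in the
PSPACE-complete cases neither a successful audit nor a successful evasion has
short certificates in general, unless $\mathrm{NP}=\mathrm{PSPACE}$. Third, the
input has no coefficients at all. It is a hypergraph, and every constraint is the
same operation of forgetting names.

\begin{table}[h]
\centering
\begin{tabular}{@{}lllll@{}}
\toprule
 & $r=2$ & $r=3$ & $r=4$ & $r\ge5$\\
\midrule
$m=2$ & P & P & NP-hard & PSPACE-complete\\
$m=3,4$ & P & NP-hard & PSPACE-complete & PSPACE-complete\\
$m\ge5$ & P & PSPACE-complete & PSPACE-complete & PSPACE-complete\\
\bottomrule
\end{tabular}
\caption{The complexity of $\Ev(m,r)$. Every entry is in PSPACE.}
\label{tab}
\end{table}

\subsection{Results}

\begin{theorem}[classification]\label{thm:main}
Fix $m,r\ge2$. If $r=2$ or $(m,r)=(2,3)$, then $\Ev(m,r)$ is in P. Otherwise it is
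NP-hard, and it is PSPACE-complete unless $(m,r)$ is $(2,4)$, $(3,3)$ or $(4,3)$,
where we prove only NP-hardness and membership in PSPACE.
\end{theorem}

Pools of two and membership in PSPACE are easy (Proposition~\ref{prop:easy}). The
rest has four parts.

\begin{enumerate}
\item \textbf{Binary triples} (Theorem~\ref{thm:binary}, \S\ref{sec:binary}). For
$(m,r)=(2,3)$, whenever something hides, so does a product of explicit games on at
most six players each. It can be found in polynomial time.
\item \textbf{The threshold} (Theorem~\ref{thm:np}, \S\ref{sec:np}). The problem
is NP-hard for $(2,4)$, and for $(m,3)$ with any $m\ge3$.
\item \textbf{Plans that compute} (Theorem~\ref{thm:chain}, \S\ref{sec:chain}). It
is PSPACE-hard for $(2,5)$, and for $(m,4)$ with any $m\ge3$.
\item \textbf{Three suffice} (Theorem~\ref{thm:rooms}, \S\ref{sec:rooms}). It is
PSPACE-hard for $(m,3)$ with any $m\ge5$.
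\end{enumerate}

Section~\ref{sec:apps} shows that the classification is unchanged if all probes
must have the same order, or if only monotone games are to be distinguished.

\subsection{A chirality among binary players}

The simplest way to hide from a pool is to choose two of its members and make the
game change sign when they trade levels. Call this a \emph{swap}. Swaps do not
account for every evasion.

\begin{example}[three teams of two]\label{ex:oct}
Six binary players form teams $\{a,a'\}$, $\{b,b'\}$, $\{c,c'\}$. The plan has the
four pools
\[
\{a,b,c\},\qquad\{a,b',c'\},\qquad\{a',b,c'\},\qquad\{a',b',c\}.
\]
A pair lies in at most one of them, so three disjoint swaps cannot serve all four.
Now count the active players in each team. Let a profile be worth $+1$ if the
three counts form an even permutation of $(0,1,2)$, worth $-1$ if they form an odd
one, and worth $0$ otherwise. This is the chirality of
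\cite[Example~1.1]{Fried}, with each team acting as one player with three levels.
It hides from every pool consisting of one player from each team
(\S\ref{sec:binary}). These eight pools are the faces of an octahedron, and we call
the game \emph{octahedral}.
\end{example}

\subsection{Technique, earlier work, and limits of the claims}

We replace a game by its multilinear extension \cite{Owen}. Hiding from a pool then
means vanishing on a diagonal, and the proofs repeatedly restrict a polynomial to
a diagonal and divide out a determinant. The PSPACE-hardness proofs build plans
whose hidden games are exactly the functions on a configuration graph that are
constant on components and zero on forbidden configurations.

\emph{Known.} The probes, the ladder theorem and the chirality are from
\cite{Fried}. Our problem is an exact form of quantum satisfiability
\cite{Bravyi} in which every constraint is the projector onto a symmetric
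subspace. For $m=2$ these are the projectors of the Majumdar--Ghosh and Klein
models \cite{MG,Klein}, whose ground states built from singlet pairs are our
products of swaps. Our chain gadget starts, for $m=2$, from the sawtooth chain
\cite{SSWC}. When the constraints may be designed freely, exact problems of this
kind are known to be PSPACE-complete \cite{Li,Rudolph}, and Hecker \cite{Hecker}
designs a single nine-qubit interaction that is hard under a gap promise.
Estimating the ground energy of weighted Heisenberg models is QMA-complete
\cite{CM,PM}. These results do not address exact zero energy for our prescribed
projectors. We borrow the encoding of data in $\SL_m$-invariant subspaces (see
\cite{CM}), the link between zero-energy states and components of a graph
\cite{BT}, and the style of reconfiguration reductions \cite{HD,GKMP}. The
algorithm uses autarkies and propagation as in satisfiability \cite{EIS,MS}.

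\emph{New here}, to our knowledge, are the question for general plans, the
octahedral structure theorem, and all the hardness entries of Table~\ref{tab}.

\emph{Not claimed.} The results concern exact readings and bounded pools, that is,
probes of order $n-O(1)$. They do not concern noisy readings or probes of low
order. No proof depends on a computer calculation.

\section{The full-audit foundations}\label{sec:found}

\emph{This section recalls the material from \cite{Fried} that we use. None of it
is new.}

Let $N$ be a set of $n$ players. A game is a function $v$ on
$\{0,\dots,m-1\}^N$. Given a pool $A\subseteq N$, a profile $\ell$ of the players
outside $A$, and a multiset $\tau$ of $|A|$ levels, the corresponding
\emph{reading} is the sum of $v(x)$ over the profiles $x$ that equal $\ell$
outside $A$ and have census $\tau$ on $A$. The readings of $A$ make up a probe of
order $n-|A|$. A game is \emph{blind} for $A$ if all these readings are zero.

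Since $v(\mathbf0)$ is itself a reading, blind games satisfy the usual
normalization $v(\mathbf0)=0$. Readings have integer coefficients, so a nonzero
complex blind game exists iff a real one does. We work over $\C$.

\begin{theorem}[{ladder theorem \cite[Theorem~7.1]{Fried}}]\label{thm:ladder}
The games blind for all pools of size $r\le n$ form the sum of the $S_n$-isotypic
components of $(\C^m)^{\otimes n}$ whose shapes have first row shorter than $r$
and at most $m$ rows. This space is zero iff $r\le\lceil n/m\rceil$.
\end{theorem}

If $n=m(r-1)$, the only such shape is the rectangle with $m$ rows. By Schur--Weyl
duality \cite{FH}, the blind games are then exactly the $\SL_m$-invariant tensors.

\section{Audit plans and their forms}\label{sec:setup}

\emph{We translate readings into polynomial identities and collect four rules for
working with them.}

\begin{definition}
A \emph{plan} is a list of pools, each with at least two players. A game is blind
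for the plan if it is blind for each pool. The \emph{form} of $v$ is
\[
f\bigl((y_i)_{i\in N}\bigr)=\sum_x v(x)\prod_{i\in N}y_{i,x_i},\qquad y_i\in\C^m .
\]
A polynomial \emph{vanishes on $A$} if it becomes zero when the vectors of all
players in $A$ are set equal.
\end{definition}

When the vectors of $A$ are set equal, the coefficients of the resulting
polynomial are the readings of $A$. So $v$ is blind for $A$ iff its form vanishes
on $A$. From now on a player's name also denotes its vector. For a list $B$ of $m$
players, the \emph{bracket} $[B]$ is their determinant. A polynomial is
\emph{free of} the vectors on which it does not depend.

\begin{lemma}[four rules]\label{lem:rules}
Let $f$ be a polynomial in vectors of $\C^m$.
\begin{enumerate}
\item[(a)] If a product vanishes on $A$, so does one of its factors. A bracket
vanishes on $A$ iff it contains two members of $A$.
\item[(b)] If $f$ is linear in each member of $B$ and vanishes on the edges of a
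connected graph on $B$, then $f$ alternates in $B$. Hence $f=0$ if $|B|>m$, and
$f=[B]f'$ with $f'$ free of $B$ if $|B|=m$.
\item[(c)] Let $|P|=m-1$ and $x\notin P$. If $f$ is multilinear and alternating in
$P$, and vanishes on $\{p,x\}$ for some $p\in P$, then $[P\,x]$ divides $f$.
\item[(d)] Let $f$ be invariant under $\SL_m$ acting on the vectors in $U$. Let
$A\subseteq U$ and let $B$ be disjoint from $U$. Then $f$ vanishes on $A\cup B$ iff
it is zero whenever the vectors of $A$ share one value and those of $B$ share
another.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because polynomial rings are domains, and (b) because the
transpositions along a connected graph generate the symmetric group. In (c), $f$
depends linearly on the wedge product of $P$. If $P$ is independent and $x\ne0$
lies in its span, this wedge can be rewritten with $x$ in the place of $p$. So $f$
is zero on a dense subset of the irreducible hypersurface $[P\,x]=0$. For (d), use
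the transitivity of $\SL_m$ on nonzero vectors.
\end{proof}

We use (a) without comment, usually as follows. If $f=[B]f'$ with $f'$ free of
$B$, and $|A\cap B|\le1$, then $f$ vanishes on $A$ iff $f'$ vanishes on
$A\setminus B$. Note also that the blind space of a disjoint union of plans is the
tensor product of their blind spaces.

\begin{proposition}\label{prop:easy}
$\Ev(m,r)$ is in PSPACE, and $\Ev(m,2)$ is in P.
\end{proposition}

\begin{proof}
Discard the players who lie in no pool. The readings form a $0/1$ matrix of
exponential size whose entries are computable in polynomial time. The rank of an
integer matrix is computable in NC \cite{Mulmuley}, hence in polylogarithmic space.
This proves the first claim. For $r=2$ the plan is a graph, and by rule (b) a
nonzero blind form exists iff every component has at most $m$ players.
\end{proof}

\section{What hides from binary triples}\label{sec:binary}

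\emph{Throughout this section $m=2$ and pools have at most three players. We show
that, for deciding whether anything hides, swaps and Example~\ref{ex:oct} are
enough.}

The form of a swap is $[ab]$. Regard vectors as binary linear forms, and let
\[
\Omega(a,a';b,b';c,c')=\det(aa',\,bb',\,cc')
\]
be the determinant of the coefficients of three binary quadratics. This is the
classical invariant of three pairs of points in involution. Expanding it gives the
game of Example~\ref{ex:oct}. Three quadratics with a common linear factor are
dependent, so $\Omega$ vanishes on the eight faces of the octahedron.

\begin{theorem}[binary triples]\label{thm:binary}
Let $m=2$. If a plan with pools of size at most three has a nonzero blind form,
then it has one that is a product, over disjoint sets of players, of linear forms,
brackets, copies of $\Omega$, and copies of $\Omega$ with one argument fixed. One
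can find such a product, or decide that there is none, in polynomial time.
\end{theorem}

\noindent\emph{Proof idea. Remove every part of the plan that swaps can serve by
themselves. In what remains, a blind form would supply another such part unless the
pools close up into an octahedron.}

\medskip
An \emph{autarky} is a nonempty matching on the players such that every pool
containing a matched player contains an edge of the matching.

\begin{lemma}\label{lem:oct}
Suppose that a nonempty plan is connected, covers all the players, has no autarky,
and has a blind form $f\neq0$. Then either $n=6$ and $f$ is a multiple of a copy of
$\Omega$, or $n=5$ and the pools are among the four faces at one vertex of an
octahedron.
\end{lemma}

\begin{proof}
For a nonzero multilinear $h$, the pairs $uv$ with $[uv]\mid h$ form a matching
$M(h)$. We use the following observation.
\begin{quote}
$(*)$ If $h$ vanishes on a set $A$ of at most three players, and some member of
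$A$ is matched by $M(h)$ or is not a variable of $h$, then $A$ contains an edge of
$M(h)$.
\end{quote}
Otherwise the quotient of $h$ by the brackets of $M(h)$ would vanish on $A$ while
having at most two variables in $A$. It would be zero or have another bracket
factor.

By $(*)$, $M(f)$ is empty, since it is not an autarky. So $f$ vanishes on no pair,
and all pools are triples. Add to the plan every triple on which $f$ vanishes. This
creates no autarky.

\emph{Step 1: ears and links.} Let $f_{ab}\ne0$ be the result of substituting $a$
for $b$ in $f$. Call $c$ an \emph{ear} of $ab$ if $\{a,b,c\}$ is a pool, that is,
if $[ac]\mid f_{ab}$. As $f_{ab}$ is quadratic in $a$, a pair has at most two ears.
The \emph{link} of $c$ is the graph of pairs that have $c$ as an ear. The degree of
$a$ in it is the number of ears of $ac$. If $ab$ and $uv$ are disjoint edges of the
link, then $f_{ab}/[ac]$ is free of $c$ and vanishes on $\{u,v\}$, so
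$[uv]\mid f_{ab}$. Since $f_{ab}$ is linear in $u$, we obtain:
\begin{quote}
(L) In any link, every edge meets every path of two edges.
\end{quote}

\emph{Step 2: some pair has two ears.} Suppose not, so that two pools share at
most one player. Take a pool $\{a,b,c\}$. Another pool meets it, or else the
single edge $ab$ is an autarky. Name the players so that it meets it at $c$, and
put $h=f_{ab}/[ac]$. By Step 1, $M(h)$ is nonempty. It does not match $a$, since
$ab$ has no second ear. Every other pool contains at most one of $a,b,c$, so $h$
vanishes on it after $b$ is renamed $a$. By $(*)$, $M(h)$ is an autarky, a
contradiction.

\emph{Step 3: further ears.} Let $ab$ have ears $c,d$. Put $Q=\{a,b,c,d\}$ and
$h=f_{ab}/([ac][ad])$, which is free of $Q$. Call $ac,cb,bd,da$ the \emph{sides}.
The form $h$ vanishes on every pool that contains no side. By $(*)$, such a pool
contains an edge of $M(h)$ if it meets $Q$ or contains a player matched by $M(h)$.
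A pool inside $Q$ contains an edge of every perfect matching of $Q$. Now
$M(h)\cup\{ac,bd\}$ is not an autarky, so $ad$ or $bc$ has an ear outside $Q$.
Likewise $ac$ or $bd$ has one. By symmetry there are two cases.

In the first, $ac$ and $bc$ have ears $e,e'\notin Q$, and we go to Step 4.

In the second, $ac$ and $ad$ have ears outside $Q$. The link of $a$ contains the
path $c,b,d$, so by (L) these ears are the same player $e$, and the link of $a$ is
exactly the cycle $c,b,d,e$. If an edge of this cycle has an ear other than $a$,
rotate the names so that it is $bc$, call the ear $e'$, and go to Step 4. If not,
the link of $c$ contains the path $b,a,e$, whose ends have degree one. By (L) this
is the whole link, and similarly for $b,d,e$. By connectivity the plan consists of
the four pools through $a$, and $n=5$.

\emph{Step 4: the octahedron.} We have pools $abc$, $abd$, $ace$, $bce'$, with
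$d,e,e'\notin\{a,b,c\}$ and $d\ne e$. The trilinear forms vanishing on $\{a,b,c\}$
have dimension four and are spanned by multiples of $[ab]$ and $[bc]$. So
$f=[ab]f_1+[bc]f_2$, with $f_1$ free of $a,b$ and $f_2$ free of $b,c$. The pools
$bce'$ and $abd$ give $f_1=[ce']k_1$ and $f_2=[ad]k_2$. Here $k_1,k_2\ne0$, since
$f$ vanishes on no pair. Then
\[
f_{ac}=[ab]\bigl([ae']k_1-[ad]k_2\bigr),
\]
and the pool $ace$ gives $[ee']k_1=[ed]k_2$. Thus $e'\ne e$. Also $e'\ne d$, since
otherwise $k_1=k_2$ and $f_{ac}=0$. Therefore $k_1=[ed]k$, $k_2=[ee']k$, and
\[
f=\bigl([ab][ce'][ed]+[bc][ad][ee']\bigr)\,k ,
\]
with $k$ free of the six players. A pool containing both one of the six and another
player would force a factor, and hence $f$, to vanish on a pair. By connectivity
$n=6$. The same calculation shows that the forms vanishing on these four pools
span a line. That line contains $\Omega(a,e';b,e;c,d)$.
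\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Given an autarky $M$, delete its players and the pools containing them. A blind
form for the remaining plan, multiplied by the brackets of $M$, is blind for the
original. Conversely, a nonzero blind form for the original gives one for the
remainder by fixing the deleted vectors generically.

To look for an autarky containing a given pair, start with that pair. While some
pool contains a matched player but no edge, match its two unmatched players, and
give up if it has fewer than two. Each addition is forced, so trying all starting
pairs finds an autarky whenever one exists.

Delete autarkies until none remains, and split the rest into components. Give a
linear form to each player in no pool. By Lemma~\ref{lem:oct}, any other component
has a nonzero blind form iff it has five or six players and its pools are faces of
an octahedron. In that case use $\Omega$, with the missing vertex, if any, fixed
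generically.
\end{proof}

\section{The threshold for hardness}\label{sec:np}

\emph{One more player in a pool, or one more level, makes the problem NP-hard. In
both reductions we recover a combinatorial solution from an arbitrary blind form
by identifying pairs of vectors while keeping the form nonzero. The proof of the
following lemma is in Appendix~\ref{app}.}

\begin{lemma}\label{lem:sat}
Let $h$ be homogeneous quadratic in $x$ and linear in each of $2m-2$ further
vectors. If $h$ vanishes whenever one of them equals $x$, then $h$ is invariant
under $\SL_m$ acting on $x$ and those vectors.
\end{lemma}

\begin{theorem}[the threshold]\label{thm:np}
$\Ev(2,4)$ is NP-hard, and so is $\Ev(m,3)$ for every $m\ge3$.
\end{theorem}

\begin{proof}
\emph{Two levels.} We reduce from graph $3$-colouring. Give each vertex eight
players $c,c',a_i,b_i$ ($i=1,2,3$) and the pools $\{a_i,b_i,c\}$, $\{a_i,b_i,c'\}$
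and $\{c,b_1,b_2,b_3\}$. For each edge and each $i$, pool the four players
$a_i,b_i$ of its two ends. Given a proper colouring, assign
$[c\,b_i][c'a_i]\prod_{j\ne i}[a_jb_j]$ to each vertex of colour $i$. The product
of these forms is blind.

Conversely, let $f\ne0$ be blind. For each vertex in turn, choose a colour $i$ such
that substituting $a_i$ for $b_i$ leaves the current polynomial nonzero. There is
one, since otherwise $\prod_i[a_ib_i]$ divides it and the pool $\{c,b_1,b_2,b_3\}$
makes it zero. The final polynomial is divisible by $[a_ic][a_ic']$ at each vertex,
and the quotient is free of the chosen vectors $a_i$. So it does not vanish when
two of these are set equal. The edge pools now show that the colouring is proper.

\emph{Three or more levels.} We reduce from three-dimensional matching on
$X\times Y\times Z$, with $|X|=|Y|=|Z|$. This is NP-complete even if each element
lies in at most three triples \cite[SP1]{GJ}. The elements of $Y\cup Z$ are
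players. For each $x\in X$ add a path $C_x$ of $m+1$ players and a set $F_x$ of
$m-3$ players. Assign the triples containing $x$ to distinct edges of the path. If
$(x,y,z)$ is assigned to the edge $ab$, put $U=C_x\cup F_x\cup\{y,z\}$, a set of
$2m$ players, and add the pools $\{a,b,d\}$ for $d\in U\setminus\{a,b\}$. Make each
unassigned edge a pool.

Given a perfect matching, cut each path at the edge of its chosen triple. Split
the corresponding $U$ into two sets of size $m$, each containing one piece of the
path. The product of all the resulting brackets is blind.

Conversely, let $f\ne0$ be blind. For each $x$ in turn, identify the ends of an
edge of $C_x$ so that the current polynomial stays nonzero. Rule (b) provides such
an edge. It is not a pool, so it carries a triple, with a set $U_x$. By
Lemma~\ref{lem:sat} the final polynomial $h\ne0$ is invariant under $\SL_m$ acting
on any one $U_x$. Suppose that $I=U_x\cap U_{x'}$ is nonempty for some $x\ne x'$,
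so that $|I|\le2$. Commutators of the two actions move only the vectors in $I$.
Since $\SL_m$ is perfect, $h$ is invariant under $\SL_m$ acting on $I$ alone. But a
scalar primitive $m$th root of unity $\zeta$ multiplies $h$ by $\zeta^{|I|}\ne1$.
So the chosen triples are disjoint.
\end{proof}

\section{Plans that compute}\label{sec:chain}

\emph{We introduce a system of moving parts for which a reachability question is
PSPACE-hard, and then build each part from pools.}

A \emph{slider} $u$ has positions $0,\dots,L_u$, where $L_u\ge1$ is given in unary.
Its \emph{gate} $j$ lies between positions $j-1$ and $j$. A configuration $z$
places every slider. A \emph{condition} on $u$ is a statement $z_u<j$ or
$z_u\ge j$, with $1\le j\le L_u$. A slider system has constraints of two kinds.
\begin{itemize}
\item A \emph{rule} is a condition on one slider and a gate of another. It joins
any two configurations that satisfy the condition and differ only by a crossing of
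that gate.
\item A \emph{ban} is a pair of conditions on different sliders. It forbids the
configurations that satisfy both.
\end{itemize}
The system is \emph{safe} if some connected component of configurations contains
no forbidden one. Equivalently, there is a nonzero function $\varphi$ on
configurations that takes equal values on joined configurations and is zero on
forbidden ones. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:slider}
Deciding whether a slider system is safe is PSPACE-hard.
\end{lemma}

A \emph{chain} consists of a set $P$ of $m-1$ players and \emph{cores}
$C_1,\dots,C_k$ of $m+1$ players each. Consecutive cores $C_i,C_{i+1}$ share one
player $s_i$, a \emph{joint}, and there are no other overlaps. Call the other
$k(m-1)+2$ core players \emph{plain}. Fix $p\in P$ and a plain player $u_i$ in each
$C_i$. Put $B_i=C_i\setminus\{s_i\}$ for $i<k$, and $B_k=C_k$. The pools of the
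chain are:
\begin{itemize}
\item all pairs in $P$, and all triples inside a core;
\item for distinct $a,b\in B_i$, the set $\{a,b,p\}$ if $i=1$, and the set
$\{a,b,p,u_{i-1}\}$ if $i>1$.
\end{itemize}
For a core player $d$, let $d_i=d$ if $d\in C_i$, and otherwise let $d_i$ be the
joint of $C_i$ on the side of $d$. Define the multilinear, $\SL_m$-invariant form
\[
e_d=\pm[P\,d]\prod_i[C_i\setminus d_i].
\]
Cramer's rule for the vectors of $C_i$ gives $\sum_{d\in C_i}\pm e_d=0$. Adding
these relations with signs that cancel the joints, we may choose the signs of the
$e_d$ so that
\begin{equation}\label{eq:sum}
\sum_{d\text{ plain}}e_d=0 .
\end{equation}
For distinct plain $a,b$, let $\pi(a,b)$ consist of $a$, $b$ and the joints between
their cores.

\begin{lemma}[chains]\label{lem:chain}
The blind forms of a chain are the sums $f=\sum_{d\text{ plain}}c_de_d$, and $f$
determines $c$ up to an additive constant. Moreover:
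\begin{enumerate}
\item[(i)] $f$ vanishes on $\pi(a,b)$ iff $c_a=c_b$;
\item[(ii)] for plain $a\in C_i$ with $i>1$, $f$ vanishes on $\{a,s_{i-1}\}$ iff
$c_d=c_a$ for all plain $d$ in earlier cores. The mirror statement holds for
$\{a,s_i\}$ and later cores.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d$ be plain. Clearly $e_d$ vanishes on pairs in $P$ and on triples in a core.
Consider a pool of the last kind. If $d$ belongs to it, then $[P\,d]$ vanishes.
Otherwise the bracket of $C_i$ contains $a$ and $b$, unless one of them is
$s_{i-1}$ and $d$ lies in an earlier core. In that case the bracket of $C_{i-1}$
contains $s_{i-1}$ and $u_{i-1}$. So $e_d$ is blind.

The set $\pi(a,b)$ has two members in each core from that of $a$ to that of $b$.
For plain $d\ne a,b$, the bracket of the nearest such core contains both, so $e_d$
vanishes on $\pi(a,b)$. No bracket of $e_a$ contains two members. By
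\eqref{eq:sum}, $f$ restricts to $(c_a-c_b)e_a$. This proves (i), and shows that
the $e_d$ span a space of dimension $k(m-1)+1$.

In (ii), necessity follows from (i), because $\pi(d,a)$ contains $\{a,s_{i-1}\}$.
For sufficiency, normalize $c_a=0$. Every $e_d$ that still occurs has both $a$ and
$s_{i-1}$ in the bracket of $C_i$.

It remains to bound the dimension of the blind space. Let $X_i$ be the space of
blind forms alternating in each of $B_1,\dots,B_{i-1}$. Then $X_{k+1}=0$, since
$|B_k|=m+1$. For $i\le k$, a member of $X_i$ is $[B_1]\cdots[B_{i-1}]f'$, where
$f'$ vanishes on $\{a,b,p\}$ for all distinct $a,b\in B_i$. Set $a=b=x$ in $f'$. By
rule (c) the result is divisible by $[P\,x]$, with a multilinear quotient. The
triples of $C_i$ and rule (b) make this quotient divisible by
$[x,\,C_i\setminus\{a,b\}]$. If $i<k$ this bracket contains $s_i$, so the triples
of $C_{i+1}$ force the factor $[C_{i+1}\setminus s_i]$, and so on to $C_k$. These
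factors exhaust the variables. Thus the substitution $a=b$ has rank at most one on
$X_i$. Using the edges of a spanning tree of $B_i$ gives
$\dim X_i/X_{i+1}\le|B_i|-1$. Summing, $\dim X_1\le k(m-1)+1$.
\end{proof}

\begin{theorem}\label{thm:chain}
$\Ev(2,5)$ is PSPACE-hard, and so is $\Ev(m,4)$ for every $m\ge3$.
\end{theorem}

\noindent\emph{Proof idea. The blind forms of one chain encode functions on the
positions of one slider. A pool that meets two chains imposes the tensor product of
two linear constraints.}

\begin{proof}
Give each slider, with $L$ gates, its own chain, and name plain players $a_j,b_j$
for $1\le j\le L$. If $m\ge3$, use $2L+1$ cores and take $a_j,b_j$ in $C_{2j}$. If
$m=2$, use $3L+1$ cores and take $a_j\in C_{3j-1}$ and $b_j\in C_{3j}$. List the
other plain players in the order of their cores, and add the pool $\pi(d,d')$ for
each two consecutive ones. Add also the pools $\pi(b_j,a_{j+1})$. All these pools
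have size at most four if $m\ge3$, and at most five if $m=2$.

By Lemma~\ref{lem:chain}(i) we can normalize $c=0$ on the unnamed plain players.
The blind space $W$ is then the space of functions $\varphi$ on $\{0,\dots,L\}$,
with $\varphi(j-1)=c_{a_j}$ and $\varphi(j)=c_{b_j}$. The same lemma gives a
\emph{port} for each gate and each condition:
\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
port & the form vanishes on it iff\\
\midrule
$\pi(a_j,b_j)$ & $\varphi(j-1)=\varphi(j)$\\
$a_j$ and the left joint of its core & $\varphi(z)=0$ for all $z<j$\\
$b_j$ and the right joint of its core & $\varphi(z)=0$ for all $z\ge j$\\
\bottomrule
\end{tabular}
\end{center}
Ports have two players, except that gate ports have three when $m=2$.

The blind space of all the chains together is $\bigotimes_uW_u$, the space of
functions on configurations. For each rule or ban, add the union of its two ports
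as a pool. By rule (d) of Lemma~\ref{lem:rules}, this pool imposes
$(\alpha\otimes\beta\otimes\mathrm{id})\varphi=0$, where $\alpha,\beta$ are the
restriction maps of the two ports. That equation depends only on $\ker\alpha$ and
$\ker\beta$, which the table describes. For a rule it says that $\varphi$ is equal
on joined configurations. For a ban it says that $\varphi$ is zero on forbidden
ones. So a nonzero blind form exists iff the system is safe, and
Lemma~\ref{lem:slider} applies.
\end{proof}

\section{Pools of three suffice}\label{sec:rooms}

\emph{The last reduction needed four players to join two ports. To use only three,
we let two sliders place players in a common bracket. A triple inside that bracket
then imposes a constraint only when two of its members have left it.}

\begin{theorem}\label{thm:rooms}
$\Ev(m,3)$ is PSPACE-hard for every $m\ge5$.
\end{theorem}

\paragraph{Rooms.}
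Take a slider system. Split each rule and each ban into \emph{elementary} ones, in
which every condition is replaced by a single position. There are polynomially
many. The \emph{stations} of a slider are, in order, position $0$, gate $1$,
position $1$, and so on. Position $j$ has the label $j$, and gate $j$ has the two
labels $j-1,j$. An elementary constraint uses one station from each of two sliders,
and at most one of these is a gate.

For each slider $u$, form a path of \emph{private rooms} that runs through its
stations in order. Each station gets one room, and one more for every elementary
constraint that uses it. Each elementary constraint also gets a \emph{shared room},
attached as a leaf to its private room in each of its two sliders. The rooms of $u$
form a tree $T_u$ of maximum degree at most three. The players are:
\begin{itemize}
\item for each $u$, a set $P_u$ of $m-1$ players, with a fixed member $p_u$;
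\item in each room of $T_u$, one \emph{seat} of $u$ for each label of the
corresponding station;
\item one \emph{joint} for each edge of each $T_u$;
\item \emph{hosts}: a shared room with $t$ seats has $m-t$ of them, and a private
room $R$ with $t$ seats has $m-t-(\deg R-1)$.
\end{itemize}
Since $m\ge5$, each room $R$ has a host. Fix one, $q_R$. The seats of $u$ with a
given label occupy a nonempty subtree of $T_u$.

A \emph{seating} $\ba$ chooses one seat $a_u$ for every slider, in a room $R(u)$.
Send each joint of $T_u$ to the end of its edge nearer to $R(u)$. Every room then
holds exactly $m$ players: its hosts, its unchosen seats, and the joints sent to
it. Let $E_\ba$ be the product of the brackets of the rooms and the brackets
$[P_u\,a_u]$.

Signs are fixed as follows. Keep the brackets in a fixed order, and arrange their
entries so that the whole list is an even permutation of the players. Then multiply
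by $-1$ for each $u$ such that $R(u)$ is at odd distance from a fixed room of
$T_u$.

The \emph{structural pools} are:
\begin{enumerate}
\item[(S1)] all pairs in a set $P_u$, and all pairs of hosts of one room;
\item[(S2)] $\{q_R,a,t\}$, where $a$ is a seat of $u$ in $R$, and $t$ is $p_u$, or
a joint of $T_u$ at $R$, or another seat of $u$ in $R$;
\item[(S3)] $\{q_R,s,q_{R'}\}$, where $s$ is the joint of an edge $RR'$.
\end{enumerate}

\begin{lemma}[rooms]\label{lem:rooms}
The forms $E_\ba$ are a basis of the blind space of the structural pools.
\end{lemma}

\begin{proof}
Each $E_\ba$ is blind. This is clear for (S1) and (S3). In (S2), either $a$ is
unchosen and shares a bracket with $q_R$, or it is chosen and $t$ shares a bracket
with $a$ or with $q_R$.

A \emph{partial seating} $\ba$ chooses seats for some of the sliders. Let
$\rho_\ba$ substitute $q_{R(u)}$ for each chosen seat $a_u$. For full seatings,
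$\rho_\ba E_\bb\ne0$ iff $\ba=\bb$. So the $E_\ba$ are independent.

Let $f\ne0$ be blind, and let $\ba$ be any maximal partial seating with
$\rho_\ba f\ne0$. We claim that $\ba$ is full and that $\rho_\ba f$ is a multiple
of $\rho_\ba E_\ba$. By (S1), (S2) and rule (c),
\[
\rho_\ba f=h\prod_{u\text{ seated}}[P_u\,q_{R(u)}],
\]
where $h\ne0$ is multilinear in the remaining players. The form $h$ vanishes on the
pools (S3). It also vanishes on $\{q_R,t\}$ whenever $t$ is one of the following:
\begin{itemize}
\item another host of $R$, by (S1);
\item an unchosen seat or a joint of $u$ at $R=R(u)$, by (S2) with $a=a_u$;
\item a seat in $R$ of a slider $u$ seated elsewhere, by the pool $\{q_R,t,p_u\}$,
since $h$ is free of $p_u$;
\item a seat in $R$ of an unseated slider, by maximality.
\end{itemize}
In particular, for each shared room, $h$ alternates in its hosts, its unchosen
seats, and the joints at it of the sliders seated in it. These are $m$ players, so
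their bracket divides $h$.

Root $T_u$ at $R(u)$, or at any private room if $u$ is unseated. We work from the
leaves towards the root. Let $R$ be a room other than the root, with parent $R'$
and joint $s$ between them. Suppose that $h$ is divisible by a bracket that
contains $q_R$ but neither $s$ nor $q_{R'}$, as we have just shown when $R$ is
shared. Then (S3) shows that $h$ vanishes on $\{s,q_{R'}\}$. Once this is done for
all children of a private room other than the root, $h$ alternates in its hosts,
its seats and the joints to its children. These are $m$ players, so their bracket
divides $h$ and the induction continues.

If $u$ is unseated, we end with $h$ alternating in $m+1$ players at the root, which
is impossible. So $\ba$ is full. Then $h$ is divisible by every room bracket of
$E_\ba$, and these exhaust its variables. This proves the claim.

Finally, subtract from $f$ a combination of the $E_\ba$ so that $\rho_\ba$
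annihilates the difference for every full $\ba$. By the claim, the difference is
zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rooms}]
Add three more kinds of pools:
\begin{enumerate}
\item[(T)] $\{a,s,a'\}$, where $a,a'$ are seats of $u$ with the same label in
adjacent rooms of $T_u$, and $s$ is the joint between them;
\item[(R)] the three seats in the shared room of an elementary rule;
\item[(B)] the two seats and $q_R$ in the shared room $R$ of an elementary ban.
\end{enumerate}
We find their effect on $f=\sum c_\ba E_\ba$. If two seatings differ by a
permutation $\sigma$ of the members of a pool, then on that pool their forms agree
up to $\operatorname{sgn}\sigma$ and the distance signs.

On a pool (T), $E_\ba$ vanishes unless $a_u\in\{a,a'\}$, because $s$ is always sent
to one of the two rooms. Changing $a_u$ from $a$ to $a'$ permutes $a,s,a'$
cyclically among three brackets and changes one distance sign. So the two forms
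restrict to negatives of each other, and they are nonzero. Terms with different
seats for the other sliders are separated by applying the substitutions $\rho$ for
those sliders, which keep the selected terms nonzero. Hence the pool says exactly
that $c_\ba$ is unchanged when $a$ is replaced by $a'$. Together the pools (T) say
that $c_\ba=\varphi(z)$, where $z$ lists the labels of the chosen seats.

Let $\{a,b,d\}$ be a pool (R), where $a,b$ are the seats of the gate. Here $E_\ba$
vanishes unless both $d$ and one of $a,b$ are chosen, since otherwise two of the
three lie in the bracket of the room. Exchanging $a$ and $b$ is a transposition and
changes no distance, so the two surviving forms again restrict to negatives of each
other. Separating the other sliders as before, the pool says that $\varphi$ is
equal on the configurations joined by the rule.

On a pool (B), $E_\ba$ survives only if both seats are chosen. So this pool says
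that $\varphi$ is zero on the configurations forbidden by the ban.

Thus the plan has a nonzero blind form iff the system is safe. It has polynomial
size, and its pools have at most three players.
\end{proof}

Since $\Ev(m,r)$ is a special case of $\Ev(m,r+1)$, Proposition~\ref{prop:easy} and
Theorems~\ref{thm:binary}, \ref{thm:np}, \ref{thm:chain} and~\ref{thm:rooms} prove
Theorem~\ref{thm:main}.

\section{Applications}\label{sec:apps}

\emph{We return to probes of a single order, to monotone games, and to spin
systems.}

\textbf{One rung of the ladder.} Our reductions mix pools of different sizes. This
can be avoided.

\begin{corollary}\label{cor:uniform}
Theorem~\ref{thm:main} remains true if every pool must have exactly $r$ players,
so that the plan is a list of probes of order $n-r$.
\end{corollary}

\begin{proof}
Add a set $U$ of $m(r-1)$ new players, with all its $r$-subsets as pools. By
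Section~\ref{sec:found}, their blind space $W$ is nonzero and consists of
$\SL_m$-invariants. Replace each old pool $A$ of size less than $r$ by the pools
$A\cup B$, for all $B\subseteq U$ of size $r-|A|$. By Theorem~\ref{thm:ladder}, no
nonzero form on $U$ vanishes on all these sets $B$. By rule (d), the new pools are
together equivalent to $A$. So the new blind space is the old one tensored with
$W$.
\end{proof}

\textbf{Monotone games.} If $\delta\ne0$ is a real blind game and
$v(x)=\sum_ix_i$, then $v+t\delta$ is monotone for small $t>0$, as in
\cite[Lemma~8.2]{Fried}. It has the same readings as $v$. So deciding whether a
plan confuses two real-valued monotone games is the same problem as $\Ev(m,r)$.

\textbf{Spin systems.} A game is blind for $A$ iff it is annihilated by the
orthogonal projector $\mathrm{Sym}_A$ that averages over permutations of $A$. The
blind space of a plan is therefore the kernel of $\sum_A\mathrm{Sym}_A$, and
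Table~\ref{tab} classifies the problem of deciding whether this Hamiltonian has
ground energy exactly zero. For $m=2$ and $|A|=3$, $\mathrm{Sym}_A$ is the
spin-$3/2$ projector of the Majumdar--Ghosh model. Theorem~\ref{thm:binary} says
that such a model, on any hypergraph, has a zero-energy state iff it has one that
is a product of single spins, singlet pairs, and octahedral states on five or six
spins.

\section{Discussion and open problems}

The full audit of any order is described by one inequality, while partial audits
can simulate polynomial space. The main question left open is the exact complexity
of $\Ev(2,4)$, $\Ev(3,3)$ and $\Ev(4,3)$. Our constructions do not reach these
cases. A branching room in Section~\ref{sec:rooms} must hold a host, two seats and
two joints, which takes five levels. For $m=2$, the pools that bypass a gate in
Section~\ref{sec:chain} have five players. It would also be of interest to classify
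the version in which a game need only be approximately blind, and to find the
fewest pools of size $r$ that can see everything.

\appendix

\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:sat}]
Let $D$ be the set of $2m-2$ further vectors, and treat any other variables as
parameters. Let $f$ be the multilinear form, symmetric in two vectors $a,b$, that
equals $h$ when $a=b=x$. By Section~\ref{sec:found} it suffices to show that $f$
vanishes on every triple in the $2m$-set $\{a,b\}\cup D$. For the triples
$\{a,b,d\}$ this is the hypothesis.

Obtain $H$ from $h$ by setting $k\in\{2,3\}$ members of $D$ equal to $y$. The
operators $E=\sum_ix_i\partial_{y_i}$ and $F=\sum_iy_i\partial_{x_i}$ generate an
action of $\mathfrak{sl}_2$ on the polynomials of each total degree in $(x,y)$.
Under this action $H$ has weight $2-k$, and the hypothesis gives $EH=0$. In a
finite-dimensional representation, a vector annihilated by $E$ is zero if its
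weight is negative, and is annihilated by $F$ if its weight is zero. For $k=3$ we
get $H=0$, so $f$ vanishes on the triples inside $D$. For $k=2$ we get $FH=0$, so
$f$ vanishes on the triples $\{a,d,d'\}$ and $\{b,d,d'\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slider}]
\emph{From a machine to a graph.} Fix a deterministic polynomial-space machine
that always halts, and an input. Choose $k$ of polynomial size with $2^k$ larger
than its running time. We can write a polynomial-length list of instructions
$x_i\leftarrow\mathrm{NAND}(x_j,x_l)$, with $i\ne j,l$, such that one pass through
the list does the following, whatever its scratch bits contain:
\begin{itemize}
\item it advances a stored machine configuration by one step, leaving halted or
malformed configurations unchanged;
\item it increments a $k$-bit counter, and restores the initial configuration when
the counter overflows;
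\item it writes a flag bit once, setting it to $1$ iff the stored configuration is
accepting.
\end{itemize}
Run the list cyclically, and stop when the flag is $1$. If the machine accepts,
every run stops, from any starting state: a run that has not stopped eventually
overflows the counter and then follows the true computation. If the machine
rejects, the run from the initial data never stops.

Pad the list to a power of two by repeating its last instruction, and store the
instruction pointer in a cyclic Gray code. One step now flips $x_i$ if the current
instruction would change it, and advances the pointer otherwise. Each state with
flag $0$ has one successor, which differs from it in one bit. Let $G$ be the
undirected graph of these steps. Each component of $G$ contains either a state with
flag $1$ or a directed cycle, and not both. So $G$ has a component without flag $1$
iff the machine rejects.

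A step depends only on the flag, the pointer and three data bits. Hence the edges
of $G$ are described by polynomially many \emph{moves} $\mu$, each of which flips a
bit $b_\mu$ when a conjunction $K_\mu$ of literals on the other bits holds.

\emph{From the graph to sliders.} Make each bit a slider with one gate. Give each
move $\mu$ a slider with a \emph{lock} $\nu$ for each other move $\nu$, followed by
a \emph{test} for each literal of $K_\mu$. Locks and tests are its gates, and each
has a condition as its \emph{key}. The key of a test is its literal. The key of
lock $\nu$ of $\mu$ is that slider $\nu$ has not passed its lock $\mu$. The
constraints are:
\begin{itemize}
\item for each lock or test, a rule allowing it to be crossed when its key holds,
and a ban on having passed it while its key fails;
\item for each $\mu$, a rule allowing $b_\mu$ to flip when slider $\mu$ has passed
its last gate;
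\item two bans forbidding flag $1$, using complementary conditions on another
slider.
\end{itemize}

Call a configuration \emph{proper} if the key of every passed lock or test holds.
Improper configurations are forbidden, and we check that rules preserve properness.
Passing lock $\nu$ of $\mu$ falsifies only the key of lock $\mu$ of $\nu$, which
has not been passed. Crossing a test, or retreating across a lock, falsifies no
key. When $b_\mu$ flips, slider $\mu$ has passed all its locks, so no other slider
has passed a test, and the tests of $\mu$ do not involve $b_\mu$.

In a proper configuration every move slider can retreat to position $0$. From
there, slider $\mu$ can reach its last position iff $K_\mu$ holds. Conversely, any
bit flip from a proper configuration is an edge of $G$. So the components of proper
configurations correspond exactly to the components of $G$, and the system is safe
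iff the machine rejects. Since PSPACE is closed under complement, the lemma
follows.
\end{proof}

\end{document}
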